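\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1.15in]{geometry}
\usepackage[many]{tcolorbox}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\nap}{\textnormal{\textsf{NAP}}}
\newtcolorbox{mechanism}{colback=pink,colframe=white,boxrule=0pt,sharp corners,
  left=6pt,right=6pt,top=6pt,bottom=6pt,breakable}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Limits on Participation\\ in Multi-Agent Statistical Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
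\maketitle

\begin{abstract}
In the multi-agent statistical contracts of Chugg, Jordan, and Ramdas, a principal divides a budget $B$ among agents who pay to submit data. Null agents must not profit in expectation, and their expected share of the payout must be at most $\Delta$. We determine the largest expected payment that such a contract can promise to agents with a given non-null distribution. We leave the distributions of their competitors unrestricted, and we assume that the testing problem has a most powerful p-value, with power curve $\beta$.

Suppose entry costs one unit. Under arbitrary dependence, we show that the known guarantee is optimal among deterministic mechanisms. For Gaussian data, these can therefore guarantee profitable entry to only $B^{1/2+o(1)}$ agents. Randomization raises this number to $\beta(\Delta)B$, up to rounding, and no further. For independent agents the optimum is $(\kappa+o(1))B$, where
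\[
\kappa=\inf_{0<x\le1}\beta(x)\,(1-\Delta+\Delta/x).
\]
If the likelihood ratio is unbounded, the same constant is optimal when a known number of agents arrive online with fresh data, payments are irrevocable, and the null share is controlled uniformly over time.
\end{abstract}

\section{Introduction}

We ask how attractive a statistical contract can be to the agents it is meant to attract. In the framework of Chugg, Jordan, and Ramdas~\cite{cjr}, each of $m$ agents pays a cost $c_i$, generates data, and receives an allocation $A_i$ out of a budget $B$. The principal wants entry to be unprofitable for null agents, and wants their expected fraction of the payout to be at most $\Delta$. Paying nobody meets both goals. The difficulty is to meet them while giving non-null agents a reason to enter.

Proposition~6 of~\cite{cjr} supplies such a reason. Let $E_i$ be the e-value of agent $i$ and let $C=\sum_ic_i$. If e-values are truncated at a level $L\ge C/(c_i\Delta)$, then two of the mechanisms in that paper satisfy
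\begin{equation}\label{eq:cjr}
\E[A_i]\ \ge\ c_i\min\{L,B/C\}\,\Prob(E_i\ge L)
\end{equation}
under every joint law of the data. An agent can evaluate this promise without knowing the competitors' distributions. But with equal costs it requires evidence $m/\Delta$, so the promise deteriorates as the market grows. We find out how much of this deterioration can be avoided by any mechanism, whether or not it uses e-values.

\begin{example}\label{ex:numbers}
A platform has a budget of $10^6$ entry fees and sets $\Delta=0.1$. Each entrant runs an experiment whose z-score is $\mathcal N(0,1)$ for a useless product and $\mathcal N(2,1)$ for a product of the quality the platform wants to attract. How large can the market be if every such product is to profit in expectation, whatever its competitors? Under arbitrary dependence, the answer is about $11{,}000$ for the best deterministic mechanism and about $764{,}000$ for the best randomized one. If the experiments are independent, it is at least $990{,}000$.
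\end{example}

\paragraph{Contributions.}
Section~\ref{sec:guarantees} defines the \emph{guarantee} that a mechanism gives an agent and the \emph{capacity} of a budget, which is the number of agents who can be guaranteed a profit. Our results, summarized in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item Section~\ref{sec:dependent} finds the exact optimum under arbitrary dependence, for every $m$. With unit costs, \eqref{eq:cjr} is optimal among deterministic mechanisms. With randomization, \eqref{eq:cjr} holds for all $L\ge1/\Delta$, and this is again optimal. We also give a mechanism with a data-driven truncation level, which improves the promise when some competitors are null. Among mechanisms that see only e-values and make the same baseline promise, it is optimal for every evidence distribution and every null set at once.
\item Section~\ref{sec:independent} contains our main result. For independent agents we prove a bound on all mechanisms, and we construct a clock mechanism with exact finite-sample validity. With unit costs, it attains the bound up to a factor $1-O(\sqrt{(\log m)/m})$. It follows that controlling the null share is asymptotically free, at all budgets, exactly when the power curve lies above the rejection curve of Finner, Dickhaus, and Roters~\cite{fdr}.
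\item Section~\ref{sec:online} attains the same bound asymptotically with a deterministic online mechanism, assuming unit costs, a known horizon, fresh data, and an unbounded likelihood ratio. It serves $(\kappa+o(1))B$ agents, whereas the online mechanism of~\cite{cjr} offers a chance of payment to at most $\Delta B$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Optimal values for unit costs under Assumption~\ref{as}, with $b=B/m$. The first capacity assumes a likelihood ratio with all moments finite. The last row assumes an unbounded likelihood ratio, and its guarantee is for fixed $b$ as $m\to\infty$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Data & Mechanism & Best common guarantee & Capacity\\
\midrule
dependent & deterministic & $b\min\{\beta(\Delta/m),\beta(1/b)\}$ & $B^{1/2+o(1)}$\\
dependent & randomized & $b\min\{\beta(\Delta),\beta(1/b)\}$ & $\lceil\beta(\Delta)B\rceil-1$\\
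independent & randomized & $(1-o(1))\,b\min\{\kappa,\beta(1/b)\}$ & $(\kappa+o(1))B$\\
online & either & $(1-o(1))\,b\min\{\kappa,\beta(1/b)\}$ & $(\kappa+o(1))B$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Setting and preliminaries.}
Each agent's data $X_i$ take values in a standard Borel space. An agent is null if the law of $X_i$ belongs to a class $\calP$, and every other law is allowed as a non-null. We write $N$ for the set of null agents and $C_S=\sum_{i\in S}c_i$ for $S\subseteq[m]$. The number of agents, the costs $c_i>0$, the budget $0<B<\infty$, and the level $0<\Delta<1$ are fixed and public. We put
\[
b=B/C,\qquad \delta=\min\{\Delta,1/b\}.
\]
An e-value is a nonnegative statistic with mean at most one under each $P\in\calP$.

The principal wishes to attract agents with a particular non-null law $Q$. Except in Section~\ref{sec:water}, we make the following assumption.

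\begin{assumption}\label{as}
There are a null law $P_0$ with $Q\ll P_0$ and a statistic $p\in[0,1]$ with the following properties: $P(p\le x)\le x$ for all $x\in[0,1]$ and $P\in\calP$, equality holds under $P_0$, and $dQ/dP_0$ is a nonincreasing function of $p$.
\end{assumption}

This covers one-sided problems in continuous families with monotone likelihood ratio. It also covers any simple null that dominates $Q$, if the data include a uniform variable to break ties. We write $p_i=p(X_i)$. The \emph{power curve} $\beta(x)=Q(p\le x)$, for $x\ge0$, is continuous and concave, with $\beta(0)=0$ and $\beta(x)>x$ on $(0,1)$. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\E_Q[\phi]\le\beta(\E_{P_0}[\phi])\qquad\text{whenever }0\le\phi\le1.
\end{equation}

\section{Related Work}

Our constructions combine tools from multiple testing, mechanism design, and online learning. We describe the closest work and what we take from it.

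\paragraph{Statistical contract theory.}
Bates, Jordan, Sklar, and Soloff~\cite{bates}, building on Tetenov~\cite{tetenov}, identify null-deterring contracts with e-values. They also show that a single agent whose reward is capped does best with an all-or-nothing Neyman--Pearson contract. That result is the source of the term $\beta(1/b)$ in Table~\ref{tab}. Chugg, Ghosh, and Ramdas~\cite{cgr} treat an agent who experiments sequentially, and Viviano, W\"uthrich, and Niehaus~\cite{vwn} relate multiplicity corrections to research costs. The model we study is due to~\cite{cjr}, which contains the best previous participation guarantees that we know of. Its necessity results concern allocations in a particular closure polytope, or transformations of the evidence within two particular mechanisms. Our bounds in Table~\ref{tab} apply to arbitrary functions of the raw data.

\paragraph{Multiple testing.}
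Finner, Dickhaus, and Roters~\cite{fdr} introduced the curve
\begin{equation}\label{eq:aorc}
f_\Delta(x)=\frac{x}{\Delta+(1-\Delta)x}
\end{equation}
and proved asymptotic optimality properties for it among stepwise tests with a fixed rejection curve. Our constant is $\kappa=\inf_x\beta(x)/f_\Delta(x)$. Gavrilov, Benjamini, and Sarkar~\cite{gbs} proved finite-sample false discovery rate control for a related step-down test, and we use their leave-one-out argument to bound the null share of our clock. The benefit of randomizing when an error rate is controlled only in expectation is known; see Nie and Wu~\cite{nw} and Xu and Ramdas~\cite{xr}. The coupling in Theorem~\ref{thm:det} is the classical one showing that Bonferroni's inequality is tight. The proof of Theorem~\ref{thm:water}(2) resembles admissibility arguments for averages of e-values~\cite{vw}.

\paragraph{Mechanism design and online learning.}
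Our clock lowers a prize until the winners can share the budget, much as in budget-feasible procurement~\cite{singer}. Using a random offset to limit each agent's influence is an idea from the consensus auctions of Goldberg and Hartline~\cite{gh}. Our online mechanism keeps the accounts of alpha-investing~\cite{fs}, and balances them against the budget by Blackwell's approachability argument~\cite{blackwell}.

\section{Participation Guarantees}\label{sec:guarantees}

A mechanism is a Borel map from the data, and possibly an independent random seed, to allocations $A_1,\dots,A_m\ge0$ with $\sum_iA_i\le B$. It is \emph{deterministic} if it has no seed. We write $a_i(z_1,\dots,z_m)$ for the average of $A_i$ over the seed when the data are $z_1,\dots,z_m$.

\paragraph{Validity.}
As in~\cite{cjr}, the null allocation proportion is $\nap=\sum_{i\in N}A_i/\sum_iA_i$, with $0/0=0$. A mechanism is \emph{valid} under a joint law $H$ if it satisfies null deterrence and null allocation rate (NAR) control:
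\[
\E_H[A_i]\le c_i\ \text{ for all }i\in N,\qquad \E_H[\nap]\le\Delta .
\]
It is valid \emph{under arbitrary dependence} if this holds for every $H$, and \emph{under independence} if this holds for every product law. Since $\nap\ge\sum_{i\in N}A_i/B$, validity implies
\begin{equation}\label{eq:linear}
\E_H\Big[\sum_{i\in N}A_i\Big]\le\min\{\Delta B,C\}=\delta B .
\end{equation}

\paragraph{Guarantees and capacity.}
The \emph{guarantee} of agent $i$ is
\[
G_i=\inf\{\E_H[A_i]:\ X_i\sim Q\text{ under }H\},
\]
and $G_i^{\rm ind}$ is the same infimum over product laws. If the guarantee exceeds $c_i$, a risk-neutral agent with law $Q$ should enter regardless of their beliefs about the others' data. For unit costs, the \emph{capacity} of a budget is the largest $m$ for which some valid mechanism gives every agent a guarantee greater than one (or zero, if there is no such $m$). Validity and guarantees always refer to the same class of joint laws. The capacity is less than $B$, because all agents might have law $Q$.

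\section{Optimal Guarantees under Arbitrary Dependence}\label{sec:dependent}

We first treat deterministic mechanisms, which include the three explicit batch mechanisms of~\cite{cjr}. We then allow randomization.

\subsection{Deterministic mechanisms}

A \emph{Bonferroni mechanism} pays $A_i=B_i\ind{p_i\le x_i}$, where the nonnegative constants $B_i,x_i$ satisfy
\begin{equation}\label{eq:bonf}
\sum_iB_i\le B,\qquad \sum_ix_i\le\Delta,\qquad B_ix_i\le c_i .
\end{equation}
It consists of $m$ separate contracts, and is valid by the union bound. Letting allocations depend on other agents' data does not improve its guarantees.

\begin{theorem}\label{thm:det}
Under Assumption~\ref{as}, for every deterministic mechanism valid under arbitrary dependence, there are constants satisfying~\eqref{eq:bonf} such that $G_i\le B_i\beta(x_i)$ for all $i$. With unit costs, the largest possible value of $\min_iG_i$ over these mechanisms is
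\[
b\,\beta(\min\{\Delta/m,1/b\}).
\]
\end{theorem}

\begin{proof}
Let $g_i(z)$ be the infimum of $A_i$ over the other agents' data when $X_i=z$. The partial infimum of a bounded Borel function is universally measurable, and for every $\varepsilon>0$ it is attained within $\varepsilon$ by a universally measurable selection~\cite[Propositions~7.47 and~7.50]{bs}. Drawing $X_i\sim Q$ and using this selection for the other data shows that $G_i\le\E_Q[g_i]$.

Set $B_i=\sup g_i$ and $x_i=\E_{P_0}[g_i]/B_i$, with $x_i=0$ if $B_i=0$. Since $\sum_ig_i(z_i)\le B$ for all $z_1,\dots,z_m$, we have $\sum_iB_i\le B$. Null deterrence gives $B_ix_i\le c_i$, and \eqref{eq:np} gives $G_i\le B_i\beta(x_i)$.

Let $u_i=P_0(g_i>0)\ge x_i$. Place consecutive arcs of lengths $u_1,\dots,u_m$ on a circle of length one and draw a uniform point. Draw $X_i$ from $P_0(\cdot\mid g_i>0)$ if the point is in arc $i$, and from $P_0(\cdot\mid g_i=0)$ otherwise. Every agent is then null, and someone is paid with probability at least $\min\{1,\sum_iu_i\}$. Hence $\sum_ix_i\le\sum_iu_i\le\Delta$.

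Now take unit costs and suppose $v=\min_iG_i>0$. Convexity of $1/\beta$ and concavity of $\beta$ give, respectively,
\[
B\ge\sum_i\frac{v}{\beta(x_i)}\ge\frac{mv}{\beta(\Delta/m)},
\qquad
mv\le\sum_iB_i\beta(x_i)\le B\beta\Big(\frac1B\sum_iB_ix_i\Big)\le B\beta(1/b).
\]
This proves the bound, and $B_i=b$, $x_i=\min\{\Delta/m,1/b\}$ attains it.
\end{proof}

With $x=\min\{\Delta/m,1/b\}$, $E_i=\ind{p_i\le x}/x$, and $L=1/x$, the right side of~\eqref{eq:cjr} equals this optimum. So the guarantee of~\cite{cjr}, used with the best e-value, cannot be improved deterministically.

\subsection{Randomized mechanisms}

A lottery removes the factor $m$ altogether.

\begin{mechanism}
\textbf{Spot-check mechanism}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Independently of the data, draw an agent $J$ with $\Prob(J=i)=c_i/C$.
\item If $E_J\ge1/\Delta$, pay $\min\{B,CE_J\}$ to agent $J$. Make no other payment.
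\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:rand}
The spot-check mechanism is valid under arbitrary dependence and satisfies~\eqref{eq:cjr} for every $L\ge1/\Delta$. If the same $J$ is used at all levels, it also has the post-hoc guarantee $\E[\sup_\Delta\nap/\Delta]\le C_N/C$. Under Assumption~\ref{as}, the largest value of $\min_iG_i/c_i$ over all mechanisms valid under arbitrary dependence is $b\,\beta(\delta)$.
\end{theorem}

\begin{proof}
Averaging over $J$ gives $a_i=c_i\min\{b,E_i\}\ind{E_i\ge1/\Delta}$. This implies null deterrence and~\eqref{eq:cjr}. At every level, $\nap/\Delta\le\ind{J\in N}E_J$, whose mean is at most $C_N/C$. Taking $E_i=\ind{p_i\le\delta}/\delta$ and $L=1/\delta$ yields $G_i\ge c_ib\beta(\delta)$.

For the converse, take any valid mechanism and give all agents the same data. The function $\phi(z)=\sum_ia_i(z,\dots,z)/B$ lies in $[0,1]$, and $\E_{P_0}[\phi]\le\delta$ by~\eqref{eq:linear}. Therefore $\sum_iG_i\le B\,\E_Q[\phi]\le B\beta(\delta)$ by~\eqref{eq:np}.
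\end{proof}

\begin{corollary}\label{cor:dep}
Under Assumption~\ref{as} and arbitrary dependence, the capacity of randomized mechanisms is $\lceil\beta(\Delta)B\rceil-1$. That of deterministic mechanisms is the largest $m$ with $m<B\beta(\Delta/m)$. If $dQ/dP_0$ has finite moments of all orders under $P_0$, the latter is $B^{1/2+o(1)}$ as $B\to\infty$.
\end{corollary}

\begin{proof}
We have $b\beta(1/b)>1$ exactly when $m<B$, so the first two claims follow from Theorems~\ref{thm:det} and~\ref{thm:rand}. For the last, H\"older's inequality gives $x\le\beta(x)\le\|dQ/dP_0\|_k\,x^{1-1/k}$ for $x\le1$ and every $k>1$. Thus $m^2<\Delta B$ is sufficient, and $m^{2-1/k}=O(B)$ is necessary.
\end{proof}

\subsection{Choosing the truncation level from the data}\label{sec:water}

The spot check never offers more than the pro rata share $bc_i$ in expectation. If only the agents in $S$ are non-null, one would hope for something closer to $Bc_i/C_S$. Theorem~2 of~\cite{cjr} obtains this share in the large-sample limit, with a truncation level that diverges more slowly than the evidence. The next mechanism needs no such tuning and has a sharp finite-sample guarantee.

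\begin{mechanism}
\textbf{Water-filling mechanism}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Set $Y_j=\delta E_j$ and $\ell=\sup\{u\ge1:\sum_jc_j(Y_j\wedge u)\le C\}\in[1,\infty]$.
\item Let $W=\sum_jc_j(Y_j\wedge\ell)$. With probability $W/C$, pay $Bc_i(Y_i\wedge\ell)/W$ to each agent $i$. Otherwise pay nobody.
\end{enumerate}
\end{mechanism}

No lottery takes place once $\sum_jc_jE_j\ge C/\delta$. For a law $F$ on $[0,\infty)$ with quantile function $F^{-1}$, and for $r\ge1$, define
\[
\Gamma(F,r)=\int_0^{1-\delta}\min\{\delta F^{-1}(u),r\}\,du+\int_{1-\delta}^1\min\{\delta F^{-1}(u),1\}\,du .
\]
Say that a mechanism makes the \emph{baseline promise} if $a_j\ge bc_j$ whenever $E_j\ge1/\delta$, for every $j$.

\begin{theorem}\label{thm:water}
Let $S\subseteq[m]$ be nonempty, let $r=C/C_S$, and let $F$ be any law on $[0,\infty)$.
\begin{enumerate}[nosep,topsep=0.1cm]
\item The water-filling mechanism is valid under arbitrary dependence and makes the baseline promise. If all agents outside $S$ are null and $E_i\sim F$, then $\E[A_i]\ge bc_i\Gamma(F,r)$.
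\item Suppose the data are the e-values themselves, and $\calP$ consists of all laws on $[0,\infty)$ with mean at most one. Take any mechanism that is valid under arbitrary dependence and makes the baseline promise. There is a joint law, with marginal $F$ for the agents in $S$ and null marginals outside $S$, under which $\E[A_i]\le bc_i\Gamma(F,r)$ for some $i\in S$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. For example, let $S$ be the set of non-null agents. An agent whose e-value is surely at least $r/\delta$ receives at least $(1-\delta C_N/C)\,Bc_i/C_S$ in expectation. The mechanism does not need to know $S$ or $F$.

\section{Optimal Guarantees for Independent Agents}\label{sec:independent}

The upper bound in Theorem~\ref{thm:rand} gives all agents identical data. With independent agents, the principal can instead learn about the market. If few agents pass a strict test, it can afford a large prize for passing. If many pass, the prize must be smaller, but then many agents must be non-null and the test can be relaxed. The outcome of this tradeoff is governed by
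\[
\kappa=\inf_{0<x\le1}\beta(x)\Big(1-\Delta+\frac\Delta x\Big),
\qquad
\rho=\min\{\kappa,\beta(1/b)\}.
\]
Considering $x\le\Delta$ and $x\ge\Delta$ separately shows that $\beta(\Delta)\le\kappa\le1$.

For $y\in[0,1]$, let $\alpha(y)=\min\{x:\beta(x)=y\}$ be the level needed for power $y$. For $y<1$, let $\omega(y)=\alpha(y)/(1-\alpha(y))$. The ratio $\alpha(y)/y$ is nondecreasing by concavity of $\beta$. The inequalities $\rho\le\beta(1/b)$ and $\rho\le\kappa$ therefore give, respectively,
\begin{equation}\label{eq:two}
b\rho\,\frac{\alpha(y)}y\le1
\quad\text{and}\quad
\omega(y)(\rho-y)\le\Delta y
\qquad\text{for }0<y<\rho .
\end{equation}

Our mechanism cuts the budget into $t$ shares and offers $c_j$ of them to agent $j$ for passing a test whose power is proportional to $t$. For each fixed $t$, this offer has the same expected value to an agent with law $Q$. The mechanism increases $t$ until the shares cover all winners and a random reserve.

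\begin{mechanism}
\textbf{Clock mechanism with parameter $R>0$}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Draw a reserve $s$ uniformly from $(0,R)$, and set $\gamma=\rho/(C+R)$.
\item For $t\in[0,C+R]$, let $K(t)=\sum_jc_j\ind{p_j\le\alpha(\gamma t)}$. Let $\tau$ be the least solution of $t=s+K(t)$. Agent $j$ \emph{wins} if $p_j\le\alpha(\gamma\tau)$.
\item With probability $K(\tau)/\tau$, pay $Bc_j/K(\tau)$ to each winner $j$. Otherwise pay nobody.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:ind}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}[nosep,topsep=0.1cm]
\item Every mechanism valid under independence satisfies $\sum_iG_i^{\rm ind}\le\rho B$. In particular, $\min_iG_i^{\rm ind}/c_i\le b\rho$.
\item The clock mechanism is valid under independence, and for every $i$,
\[
\frac{G_i^{\rm ind}}{c_i}\ \ge\ b\rho\cdot\frac{C}{C+R}\cdot\Big(\frac{c_i}{e(C+R)}\Big)^{c_i/R}.
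\]
\end{enumerate}
With unit costs, $m\ge2$, and $R=\sqrt{m\log m}$, the ratio of the two bounds is $1-O(\sqrt{(\log m)/m})$, with an absolute implied constant.
\end{theorem}

The proof is in Appendix~\ref{app}. For part~1, we build competitors whose density is proportional to the excess of $dQ/dP_0$ over a constant. They crowd the outcomes that best distinguish $Q$ from the null. Paying for these outcomes exhausts the budget, while paying for the others rewards nulls. The worst mixture of these competitors with nulls produces $\kappa$. For part~2, the obstacle is that one agent's success can start a cascade that moves the clock a long way and shrinks that agent's prize. The logarithms of these losses telescope as the reserve varies, so a random reserve makes them small on average.

\begin{corollary}\label{cor:ind}
Under Assumption~\ref{as} and independence, the capacity is $(\kappa+o(1))B$ as $B\to\infty$.
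\end{corollary}

\begin{proof}
Part~1 forces $m<\kappa B$. If $0<\theta<\kappa$ and $m=\lfloor\theta B\rfloor$, the bound in part~2 with $R=\sqrt{m\log m}$ tends to $\min\{\kappa,\beta(\theta)\}/\theta>1$.
\end{proof}

Without NAR control, the best guarantee per unit cost is $b\beta(1/b)$. Indeed, the payments $bc_i\ind{p_i\le1/b}$ attain it, and the corresponding half of part~1 does not use NAR control. So in large markets with unit costs, NAR control is free for all $b$ exactly when $\kappa=1$. This means that $\beta$ lies on or above the curve~\eqref{eq:aorc} throughout $[0,1]$, which can happen at a finite signal strength.

\begin{example}\label{ex:gauss}
Let $P_0=\mathcal N(0,1)$ and $Q=\mathcal N(\mu,1)$ with $\mu>0$, so that $\beta(\Phi(z))=\Phi(z+\mu)$. Then
\[
\kappa=1\quad\Longleftrightarrow\quad\mu\ge2\,\Phi^{-1}\Big(\frac1{1+\sqrt\Delta}\Big).
\]
For $\Delta=0.1$, the threshold is about $1.41$. To verify the equivalence, let $\psi=\log(\Phi/(1-\Phi))$. The condition $\beta\ge f_\Delta$ reads $\psi(z+\mu)-\psi(z)\ge\log(1/\Delta)$ for all $z$. The normal hazard rate $h=\Phi'/(1-\Phi)$ is convex~\cite{sampford}, so $\psi'(z)=h(z)+h(-z)$ is even and convex. The increment is therefore smallest at $z=-\mu/2$, where it equals $2\psi(\mu/2)$.
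\end{example}

\begin{remark}[On risk neutrality]\label{rem:risk}
Our mechanisms can leave a good agent unpaid with high probability. This cannot be avoided in a large market. Let $H_i$ be the product law in which agent $i$ has law $Q$ and the others have law $P_0$. The average of the $H_i$ has density $m^{-1}\sum_i(dQ/dP_0)(X_i)$ with respect to $P_0^m$, and this tends to one in $L^1$. Under $P_0^m$, a valid mechanism pays someone with probability at most $\Delta$. Hence $m^{-1}\sum_i\Prob_{H_i}(A_i>0)\le\Delta+o(1)$. Our capacities thus rely on agents caring about expected payments.
\end{remark}

\section{Extension to Online Arrival}\label{sec:online}

Now suppose that a known number $m$ of unit-cost agents arrive one at a time, and that each payment is final before the next agent arrives. The law of agent $t$ may be chosen adaptively. We assume the data are \emph{fresh}: conditionally on that law and on all earlier laws and data, $X_t$ is drawn from that law. This follows the protocol in Section~7.1 of~\cite{cjr}. Their validity theorem holds under a weaker moment condition, under which we make no claim.

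An online mechanism is valid if it spends at most $B$, pays each null agent at most one in conditional expectation, and satisfies
\[
\E\Big[\max_{t\le m}\nap_t\Big]\le\Delta,
\]
where $\nap_t$ is computed from the first $t$ payments. Since agents observe the past, we require guarantees to hold after every history.

The online mechanism of~\cite{cjr} uses predictable weights with $\sum_t\gamma_t\le1$. As the proof of their Theorem~3 shows, it pays agent $t$ only if total spending after the payment is at least $1/(\Delta\gamma_t)$. This requires $\gamma_t\ge1/(\Delta B)$, so along any history at most $\Delta B$ agents have a chance of being paid.

We now construct a mechanism that reaches the batch limit. Assume $dQ/dP_0$ is not essentially bounded, which is equivalent to $\alpha(y)/y\to0$ as $y\to0$. Fix $0<\rho_0<y_+<\rho$, set $\varepsilon=\frac12(1/\rho_0-1/y_+)$, and choose $y_-\in(0,y_+)$ so that
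\[
\eta:=\omega(y_-)/y_-\le\Delta\varepsilon/4 .
\]

\begin{mechanism}
\textbf{Two-ledger mechanism}
\begin{enumerate}[nosep,topsep=0.1cm]
\item Before agent $t$ enters, post a power $y_t$. Set $w_t=\ind{p_t\le\alpha(y_t)}$ and pay $A_t=b\rho_0w_t/y_t$.
\item Use $y_t=1/(\varepsilon m)$ up to and including the first time $\sigma$ with $w_\sigma=1$.
\item For $t>\sigma$, record
\[
u_t=\frac{w_t}{y_t}-\frac1{y_+},\qquad
v_t=\frac{(1-w_t)\omega(y_t)-\Delta w_t}{y_t}-\eta .
\]
Let $U_t$ and $V_t$ be the positive parts of $\sum_{\sigma<j\le t}u_j$ and $\sum_{\sigma<j\le t}v_j$.
\item For $t>\sigma$, use $y_t=\max\{y_-,\ y_+(1-\Delta V_{t-1}/U_{t-1})\}$, with $y_t=y_-$ if $U_{t-1}=0$.
\end{enumerate}
\end{mechanism}

The first prize is large and is unlikely to go to a null agent, so it protects the denominator of $\nap_t$. Afterwards, $U_t$ tracks overspending and $V_t$ tracks an estimate of excess payments to nulls. When $U_t$ dominates, the mechanism offers a small prize for an easy test. When $V_t$ dominates, it offers a large prize for a strict test.

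\begin{theorem}\label{thm:online}
Suppose Assumption~\ref{as} holds with an unbounded likelihood ratio, costs are one, and the data are fresh. Fix $b>0$ and $0<\rho_0<\rho$, and let $B=bm$. For all sufficiently large $m$, the two-ledger mechanism is valid, and after every history it pays an agent with law $Q$ exactly $b\rho_0$ in expectation. For no $m$ can a valid online mechanism, even a randomized one, guarantee all agents more than $b\rho$. Consequently, the online capacity is $(\kappa+o(1))B$.
\end{theorem}

The proof is in Appendix~\ref{app}. In Example~\ref{ex:gauss}, once $\mu$ reaches the threshold, the capacity is $(1-o(1))B$. This exceeds the limit $\Delta B$ above by the largest possible factor.

\section{Conclusion}

Null deterrence and NAR control leave much more room for participation than the known guarantee suggests. That guarantee is optimal for deterministic mechanisms facing arbitrary dependence, but randomization makes capacity linear in the budget. For independent agents, the optimal slope is the smallest ratio of the power curve to the curve~\eqref{eq:aorc}.

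Three questions remain open. We do not know the online capacity when the likelihood ratio is bounded, or whether the error term in Theorem~\ref{thm:ind} has the right order. Also, the bounds in Theorems~\ref{thm:det} and~\ref{thm:ind} use competitors whose laws need not belong to a given parametric family, and it is natural to ask how much a principal gains by ruling such competitors out. The bound in Theorem~\ref{thm:rand} uses only the marginals $P_0$ and $Q$, so no such gain is possible there.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:water}]
Write $S^c=[m]\setminus S$ and $q(u)=\delta F^{-1}(u)$.

\emph{Part 1.} By continuity, $W\le C$, with equality if $\ell<\infty$. Averaging over the lottery gives $a_i=bc_i(Y_i\wedge\ell)$. Since $\ell\ge1$, the baseline promise holds. Since $a_i\le b\delta c_iE_i\le c_iE_i$, so does null deterrence. Every nonzero payout totals $B$, so $\E[\nap]=\sum_{j\in N}\E[a_j]/B\le\delta\le\Delta$.

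Let $\xi=\min\{1,\sum_{j\in S^c}c_jY_j/C_{S^c}\}$, with $\xi=0$ if $S^c$ is empty. Then $\E[\xi]\le\delta$. We claim that
\[
\ell\ge\xi+(1-\xi)r .
\]
This is clear if $\ell=\infty$ or $\xi=1$. Otherwise $C=W\le C_S\ell+C_{S^c}\xi$, which rearranges to the claim. Concavity of $u\mapsto Y_i\wedge u$ now gives
\[
Y_i\wedge\ell\ \ge\ (Y_i\wedge r)-\xi D(Y_i),\qquad\text{where }D(y)=(y\wedge r)-(y\wedge1).
\]
The function $D$ is nonnegative and nondecreasing. With $d=D(q(1-\delta))$, we have $\xi D(Y_i)\le\xi d+(D(Y_i)-d)_+$, and hence
\[
\E[\xi D(Y_i)]\le\delta d+\E[(D(Y_i)-d)_+]=\int_{1-\delta}^1D(q(u))\,du .
\]
Subtracting this from $\E[Y_i\wedge r]=\int_0^1(q(u)\wedge r)\,du$ gives $\E[Y_i\wedge\ell]\ge\Gamma(F,r)$.

\emph{Part 2.} Let $\bar a=\sum_ja_j$, and write $\mathbf1_S$ for the indicator vector of $S$. We first show that
\begin{equation}\label{eq:rigid}
\bar a(z\mathbf1_S)\le bC_S\min\{\delta z,r\}\qquad\text{for all }z\ge0 .
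\end{equation}
The bound $bC_Sr=B$ is the budget constraint. For the other bound, choose $0<\theta\le1-\delta$ with $\theta z\le1$. Consider the law that gives the vectors
\[
z\mathbf1_S,\qquad \delta^{-1}\mathbf1_{S^c},\qquad \delta^{-1}\mathbf1_{[m]},\qquad 0
\]
the respective probabilities $\theta$, $\theta z\delta$, $(1-\theta z)\delta$, and $1-\delta-\theta$. Every coordinate has mean one, so all agents are null. The baseline promise and~\eqref{eq:linear} give
\[
\theta\,\bar a(z\mathbf1_S)+\theta z\delta\,bC_{S^c}+(1-\theta z)\delta\,bC\le\delta bC .
\]
This rearranges to $\bar a(z\mathbf1_S)\le bC_S\delta z$, proving~\eqref{eq:rigid}.

Now draw $U$ uniformly from $(0,1)$ and give every agent in $S$ the e-value $F^{-1}(U)$. Give every agent in $S^c$ the e-value $1/\delta$ on the event $\{U>1-\delta,\ q(U)>1\}$, and zero otherwise. These agents are null. On that event, the baseline promise leaves at most $B-bC_{S^c}=bC_S$ for $S$, on average over the seed. Off that event, \eqref{eq:rigid} applies. So, given $U$, the agents in $S$ receive in expectation at most $bC_S(q(U)\wedge1)$ if $U>1-\delta$, and at most $bC_S(q(U)\wedge r)$ otherwise. Integrating gives $\sum_{i\in S}\E[A_i]\le bC_S\Gamma(F,r)$, which implies the claim.
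\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}, part 1]
Let $g=\sum_iG_i^{\rm ind}/B$. Considering the law $Q^m$ shows that $g\le1$.

\emph{The competitors.} Fix $x_0\in(0,1)$. Write $dQ/dP_0=\Lambda(p)$ with $\Lambda$ nonincreasing, and set
\[
\lambda=\Lambda(x_0),\qquad
\nu=\int_0^1(\Lambda(x)-\lambda)_+\,dx=\beta(x_0)-\lambda x_0 .
\]
Let $P_1$ have density $(\Lambda(p)-\lambda)_+/\nu$ with respect to $P_0$, and take $P_1=P_0$ if $\nu=0$. Then $Q\le\lambda P_0+\nu P_1$ as measures. In particular, $\lambda+\nu\ge1$.

Fix $\pi\in(0,1]$. Independently, assign each agent the law $P_1$ with probability $\pi$, and $P_0$ otherwise. Given the assignment, the joint law is a product law, so validity and the guarantees apply. Let $\hat a_i(z)$ be the expected allocation of agent $i$ when $X_i=z$ and the others are generated in this way. Put $s_k=\sum_i\E_{P_k}[\hat a_i]/B$ for $k=0,1$. Averaging over assignments gives
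\begin{equation}\label{eq:lp}
g\le\lambda s_0+\nu s_1,\qquad
s_0\le1/b,\qquad
(1-\pi)s_0\le\Delta,\qquad
(1-\pi)s_0+\pi s_1\le1 .
\end{equation}
These follow, in order, from $G_i^{\rm ind}\le\E_Q[\hat a_i]$, null deterrence, \eqref{eq:linear}, and the budget constraint.

\emph{The bound $g\le\beta(1/b)$.} If $b\le1$, this is $g\le1$. Otherwise take $x_0=1/b$ and $\pi=1$ in~\eqref{eq:lp}, which gives $g\le\lambda/b+\nu=\beta(1/b)$.

\emph{The bound $g\le\kappa$.} For any $x_0\in(0,1)$, let
\[
h(x)=(\nu+\lambda x)(1-\Delta+\Delta/x),\qquad\text{so that}\qquad h'(x)=\lambda(1-\Delta)-\nu\Delta/x^2 .
\]
Since $\nu+\lambda x_0=\beta(x_0)$, it suffices to prove $g\le h(x_0)$. If $\lambda(1-\Delta)\le\nu\Delta$, then $h$ is nonincreasing on $(0,1]$, so $h(x_0)\ge h(1)=\lambda+\nu\ge1\ge g$.

Otherwise, let $x_*=\sqrt{\nu\Delta/(\lambda(1-\Delta))}<1$ and $x=\max\{x_0,x_*\}$. Then $h(x)\le h(x_0)$. Choose $\pi$ so that $\pi/(1-\pi)=(1-\Delta)x/\Delta$. The inequality $x\ge x_*^2$ says that $\lambda/(1-\pi)\ge\nu/\pi$. By~\eqref{eq:lp},
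\begin{align*}
g&\le\frac\nu\pi\big[(1-\pi)s_0+\pi s_1\big]+\Big(\frac\lambda{1-\pi}-\frac\nu\pi\Big)(1-\pi)s_0\\
&\le\nu\,\frac{1-\Delta}\pi+\lambda\,\frac\Delta{1-\pi}
=(\nu+\lambda x)\Big(1-\Delta+\frac\Delta x\Big)=h(x)\le h(x_0).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}, part 2]
The map $t\mapsto s+K(t)$ is nondecreasing, takes finitely many values, and sends $[0,C+R]$ into itself. Iterating it from zero therefore reaches its least fixed point, and enlarging the map can only increase that point. Thus $\tau$ is well defined and measurable, with $0<\tau<C+R$. The budget constraint holds by construction. Given the data and $s$, the mean of $A_i$ is $Bc_i\ind{i\text{ wins}}/\tau$.

\emph{Leaving one agent out.} Fix $i$, and let $K_{-i}$ be $K$ without its $i$th term. For $0<u\le R+c_i$, let $T(u)$ be the least solution of $t=u+K_{-i}(t)$. The function $T$ is nondecreasing, depends only on the other agents' data, and satisfies $u\le T(u)\le C+R$. Also $T(s)\le\tau$, so $y:=\gamma T(s)$ lies in $(0,\rho)$. We claim that
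\begin{equation}\label{eq:loo}
\begin{aligned}
p_i>\alpha(y)&\ \Longrightarrow\ i\text{ loses and }\tau=T(s),\\
p_i\le\alpha(y)&\ \Longrightarrow\ i\text{ wins and }\tau=T(s+c_i).
\end{aligned}
\end{equation}
In the first case, $T(s)$ solves $t=s+K(t)$, so it equals $\tau$. In the second case, $s+K(t)=s+c_i+K_{-i}(t)$ for all $t\ge T(s)$. The least fixed points of both maps lie in this range, so they coincide.

By independence, conditioning on $s$ and the other agents' data fixes $T$ and $y$ and leaves the law of $p_i$ unchanged. Write $\E'$ and $\Prob'$ for this conditional expectation and probability.

\emph{Null deterrence.} If $i$ is null, then \eqref{eq:loo}, the bound $B\gamma\le b\rho$, and~\eqref{eq:two} give
\[
\E'[A_i]\le\frac{Bc_i\alpha(y)}{T(s)}=c_iB\gamma\,\frac{\alpha(y)}y\le c_i .
\]

\emph{NAR control.} If $i$ is null, then $\Prob'(i\text{ wins})\le\alpha(y)\le\omega(y)\,\Prob'(i\text{ loses})$. By~\eqref{eq:loo},
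\[
\E'\Big[\frac{\ind{i\text{ wins}}}\tau\Big]
\le\frac{\omega(y)}{T(s)}\,\Prob'(i\text{ loses})
=\E'\Big[\frac{\omega(\gamma\tau)}\tau\,\ind{i\text{ loses}}\Big].
\]
The total cost of the losers is $C-K(\tau)=C+s-\tau\le\rho/\gamma-\tau$. Every nonzero payout totals $B$, so multiplying by $c_i$ and summing over null agents gives
\[
\E[\nap]=\sum_{i\in N}c_i\,\E\Big[\frac{\ind{i\text{ wins}}}\tau\Big]
\le\E\Big[\omega(\gamma\tau)\,\frac{\rho-\gamma\tau}{\gamma\tau}\Big]\le\Delta,
\]
where the last step is~\eqref{eq:two}.

\emph{The guarantee.} If $X_i\sim Q$, then $\Prob'(i\text{ wins})=y$. By~\eqref{eq:loo},
\[
\E'[A_i]=Bc_i\gamma\,\frac{T(s)}{T(s+c_i)} .
\]
For any fixed data of the other agents, the bounds $u\le T(u)\le C+R$ give
\[
\int_0^R\log\frac{T(s+c_i)}{T(s)}\,ds
=\int_R^{R+c_i}\log T(u)\,du-\int_0^{c_i}\log T(u)\,du
\le c_i\log\frac{e(C+R)}{c_i}.
\]
By Jensen's inequality, the average of $T(s)/T(s+c_i)$ over $s$ is at least $(c_i/(e(C+R)))^{c_i/R}$. Since $B\gamma=b\rho\,C/(C+R)$, the stated bound follows.

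With unit costs, the ratio of the two bounds in the theorem is at least $1-R/m-R^{-1}\log(e(m+R))$, which gives the final claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Take $m$ large enough that $1/(\varepsilon m)<\rho$. Then every $y_t$ lies in $(0,\rho)$ and is determined by the past. An agent with law $Q$ wins with conditional probability $y_t$, and so receives $b\rho_0$ in expectation. A null agent receives at most $b\rho_0\alpha(y_t)/y_t\le1$ in expectation, by~\eqref{eq:two}. It remains to check the budget and the null allocation proportion.

\emph{Both ledgers stay small.} Fix $t>\sigma$ and abbreviate $U=U_{t-1}$, $V=V_{t-1}$, and $y=y_t\in[y_-,y_+]$. We claim that $Uu_t+Vv_t\le0$ for both values of $w_t$. The choice of $y$ ensures that
\[
U(1-y/y_+)\le\Delta V,\qquad\text{with equality if }y>y_- .
\]
If $w_t=1$, then
\[
Uu_t+Vv_t=\frac{U(1-y/y_+)-\Delta V}y-\eta V\le0 .
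\]
If $w_t=0$, then $Uu_t+Vv_t=-U/y_++V(\omega(y)/y-\eta)$. This is nonpositive when $y=y_-$, by the definition of $\eta$. When $y>y_-$, it is nonpositive because~\eqref{eq:two} gives
\[
V\,\frac{\omega(y)}y=\frac U{y_+}\cdot\frac{\omega(y)(y_+-y)}{\Delta y}\le\frac U{y_+} .
\]
This proves the claim.

Since $0<y_-\le y_t\le y_+<1$, we have $u_t^2+v_t^2\le D$ for a constant $D$ that does not depend on $m$. The inequality $((x+h)_+)^2\le(x_++h)^2$ and the claim give $U_t^2+V_t^2\le U_{t-1}^2+V_{t-1}^2+D$. Hence, on every history and for all large $m$,
\begin{equation}\label{eq:ledger}
\max\{U_t,V_t\}\le\sqrt{Dm}\le\Delta\varepsilon m/4 .
\end{equation}

\emph{The budget.} Measure payments in units of $b\rho_0$, so that the budget is $m/\rho_0$. Nothing is paid before $\sigma$. For $t\ge\sigma$, the total paid is
\[
W_t=\varepsilon m+\sum_{\sigma<j\le t}\frac{w_j}{y_j}
\le\varepsilon m+\frac m{y_+}+U_t\le\frac m{\rho_0},
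\]
by~\eqref{eq:ledger} and the definition of $\varepsilon$.

\emph{Time-uniform control.} The probability that the first prize goes to a null agent is at most $m\,\alpha(1/(\varepsilon m))$, which tends to zero because $\alpha(y)/y\to0$. Next, define
\[
M_t=\sum_{j\le t}\ind{j>\sigma,\ j\in N}\,\frac{w_j-(1-w_j)\omega(y_j)}{y_j} .
\]
Consider the filtration that contains, at time $t$, the first $t$ data and the first $t+1$ laws. A null agent $j$ wins with conditional probability at most $\alpha(y_j)$, so $M$ is a supermartingale. Its increments are bounded independently of $m$. By the maximal Azuma--Hoeffding inequality, $\Prob(\max_{t\le m}M_t>\Delta\varepsilon m/4)\to0$. Both limits are uniform over the ways of choosing the agents' laws.

Outside these two events, the total paid to null agents by any time $t\ge\sigma$ is at most
\begin{align*}
M_t+\sum_{\sigma<j\le t}\frac{(1-w_j)\omega(y_j)}{y_j}
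&=M_t+\sum_{\sigma<j\le t}(v_j+\eta)+\Delta(W_t-\varepsilon m)\\
&\le M_t+V_t+\eta m+\Delta W_t-\Delta\varepsilon m\\
&\le\Delta W_t-\Delta\varepsilon m/4 .
\end{align*}
Since $W_t\le m/\rho_0$, it follows that $\nap_t\le\Delta(1-\varepsilon\rho_0/4)$. Before the first payment, $\nap_t=0$. Therefore
\[
\E\Big[\max_{t\le m}\nap_t\Big]\le\Delta(1-\varepsilon\rho_0/4)+o(1),
\]
which is at most $\Delta$ for all large $m$.

\emph{Optimality and capacity.} A valid online mechanism, run on independent agents with fixed laws, is a batch mechanism valid under independence. Theorem~\ref{thm:ind}(1) therefore bounds its common guarantee by $b\rho$ and its capacity by $\kappa B$. Conversely, fix $0<\theta<\kappa$ and take $b=1/\theta$. Then $\rho=\min\{\kappa,\beta(\theta)\}>\theta$, so we may choose $\rho_0\in(\theta,\rho)$. For large $B$, the two-ledger mechanism with $m=\lfloor\theta B\rfloor$ is valid, spends at most $bm\le B$, and guarantees $\rho_0/\theta>1$.
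\end{proof}

\end{document}
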